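# Missing at random by design: minimax rates, up to logarithms, for sparse covariance matrices with heavy-tailed data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a $p\times p$ covariance matrix of row sparsity $s\ge3$ in spectral norm from $n$ independent samples. The coordinates have bounded $q$-th moments, $2<q\le4$, and variances bounded below. The statistician chooses the missingness mechanism but may observe only $m$ entries per variable on average, where $\log p\le m\le n$. Put $\kappa=1-2/q$. Up to logarithmic factors, the minimax risk is $sm^{-\kappa}$ if the data must be missing completely at random, and it is
$$s\left[m^{-1/2}+\min\{n,ms\}^{-\kappa}+m^{-\kappa}\min\{1,p/(ms)\}^{1/q}\right]$$
if they may be missing at random. With four moments, the larger class of mechanisms therefore cannot improve the rate of Li and Wang by more than a logarithmic factor. With fewer moments it gives a polynomial gain, exactly when $s$, $n/m$ and $ms/p$ are all polynomially large.

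**Keywords:** sparse covariance matrix; heavy tails; missing at random; planned missingness; minimax lower bound

**Mathematics Subject Classification:** 62H12, 62C20, 62D10

## 1. Introduction

Consider independent copies $\mathbf X_1,\dots,\mathbf X_n$ of a random vector $\mathbf X\in\mathbb R^p$ with a sparse covariance matrix $\mathbf\Sigma=(\sigma_{uv})$. For light tails, Bickel and Levina [1] analysed thresholding estimators, and Cai and Zhou [2] proved them rate optimal. Avella-Medina et al. [3] covered heavy tails by thresholding a robust pilot estimator. Their rate is the Gaussian one under four moments, and is slower under fewer.

For incomplete data, let $S_{iu}=1$ if $X_{iu}$ is observed and $S_{iu}=0$ otherwise. Put $n_u^*=\sum_iS_{iu}$ and $n^*_{\min}=\min_{u,v}\sum_iS_{iu}S_{iv}$. Cai and Zhang [4] obtained the spectral norm rate $s\sqrt{(\log p)/n^*_{\min}}$ for sub-Gaussian data over
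$$\mathcal H(s)=\left\{\mathbf\Sigma>0:\ \max_v\sum_{u=1}^p\min\left\{\sqrt{\sigma_{uu}\sigma_{vv}},\frac{|\sigma_{uv}|}{\sqrt{(\log p)/n}}\right\}\le s\right\}.$$
Li and Wang [5] reached this rate under four moments, and mentioned weaker moment assumptions in their plans for further work. Both papers take the mask $\mathbf S=(S_{iu})$ to be independent of the data. So does Abdalla [6], who treats heavy tails without sparsity.

We ask how far the result of [5] can be improved when the mask may depend on observed values. The following notions are those of Rubin [7].

**Definition 1.1.** A *mechanism* consists of a random seed $\omega$, independent of the data, and probabilities $\mathbb P(\mathbf S=\mathbf s\mid\omega,\mathbf X_1,\dots,\mathbf X_n)$ that do not involve the law of $\mathbf X$. It is *missing completely at random* (MCAR) if these probabilities do not depend on the data. It is *missing at random* (MAR) if, for each $\mathbf s$, they depend on the data only through the entries marked by $\mathbf s$. An estimator is a function of $\omega$, $\mathbf S$ and the observed entries.

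For example, any procedure that selects new entries using only the seed and the entries already read is MAR.

Let $\mathcal P$ be the set of laws satisfying
$$\max_u\mathbb E|X_u|^q\le1,\qquad\min_u\sigma_{uu}\ge1/4,\qquad\mathbf\Sigma\in\mathcal H(s).$$
For $q=4$, this is the model of [5] with its constants normalized. A mechanism has *budget* $m$ if $\mathbb E\sum_un_u^*\le mp$ for every law in $\mathcal P$. Thus observed entries are charged for, but samples are not. Define
$$R_{\rm MAR}=\inf_{\text{mechanism}}\ \inf_{\hat{\mathbf\Sigma}}\ \sup_{\mathcal P}\ \mathbb E\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_2,$$
where the first infimum is over MAR mechanisms with budget $m$. Define $R_{\rm MCAR}$ likewise.

Throughout, $2<q\le4$, and $s,m$ are integers with $3\le s\le p$ and $\log p\le m\le n$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants. Put
$$\kappa=1-\frac2q,\qquad N=\min\{n,ms\},\qquad\ell=\log(mp),\qquad\Lambda=\log\frac{ep}s,$$
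$$\psi=m^{-1/2}+N^{-\kappa}+m^{-\kappa}\min\left\{1,\frac p{ms}\right\}^{1/q}.$$
We prove
$$s\left(\frac\Lambda m\right)^\kappa\lesssim R_{\rm MCAR}\lesssim s\left(\frac{\log p}m\right)^\kappa,\qquad s\psi+s\sqrt{\frac\Lambda m}\lesssim R_{\rm MAR}\lesssim s\psi\,\ell^8.\tag{1.1}$$
The MCAR upper bound is essentially that of [3]. The main result is the pair of MAR bounds.

The closest work on choosing the mask is by Pavez and Ortega, who design sampling probabilities for covariance estimation [8] and bound the error under data-dependent missingness [9]. Dasarathy et al. [10] select variables actively in Gaussian graphical models. Verchand et al. [11] treat departures from MCAR as contamination. To our knowledge, the minimax rate over MAR designs has not been determined for this problem.

Several ingredients are classical. Screening before measuring goes back to Neyman [12], inverse probability weighting to Horvitz and Thompson [13], and following up the neighbours of a rare value to Thompson [14]. Here the neighbourhoods must be learned, and the cost of learning them produces the third term of $\psi$.

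Section 2 constructs the mechanism and a pilot estimator. Section 3 derives the upper bounds in (1.1). Section 4 proves the lower bounds and discusses their consequences.

## 2. Screened pilot estimator

The pilot estimators of [3, 5] are uniformly accurate in all entries. No MAR design can improve that accuracy beyond $m^{-\kappa}$ (Remark 4.4), so we use a weaker criterion.

**Definition 2.1.** For a $p\times p$ matrix $\mathbf E=(e_{uv})$, let $\|\mathbf E\|_{(s)}=\max_{\mathbf M}\|\mathbf E\circ\mathbf M\|_2$. Here $\circ$ is the entrywise product, and $\mathbf M$ ranges over the 0–1 matrices with at most $8s$ ones in each row and column.

This norm is invariant under transposition. Applying the Cauchy–Schwarz inequality in each row gives
$$\|\mathbf E\|_{(s)}^2\le8s\max_v\max_{|T|\le8s}\sum_{u\in T}e_{uv}^2\le64s^2\max_{u,v}e_{uv}^2.\tag{2.1}$$

Write $[p]=\{1,\dots,p\}$, $K=\lfloor\log_2p\rfloor+1$ and $x=\lceil3\ell\rceil$. The integer $t\ge1$ will be chosen in Theorem 2.1. The next lemma learns neighbourhoods by repeated halving, a device familiar from bandit algorithms [15].

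**Lemma 2.1.** *Let $D\subset[p]$ be a random set with $\mathbb P(D\ne\emptyset)\le\delta$, and let $\tau$ be a positive function. From $Kt$ independent copies of $D$, one can construct a chain $[p]=H_0\supset\dots\supset H_K=\emptyset$ with $|H_{r+1}|=\lfloor|H_r|/2\rfloor$ and the following property. With probability at least $1-4pe^{-x}$, for all $r<K$ and $u\in H_r\setminus H_{r+1}$, a new copy of $D$ satisfies*
$$\mathbb P\{u\in D,\ |D\cap H_r|<\tau(|H_r|)\}\le\frac{6\delta\,\tau(|H_r|)}{|H_r|}+\frac{12x}t.\tag{2.2}$$

*Proof.* Given $H_r$, denote the left side of (2.2) by $f(u)$ for $u\in H_r$, and write $\tau=\tau(|H_r|)$. Then
$$\sum_{u\in H_r}f(u)=\mathbb E\big[|D\cap H_r|\,\mathbf 1\{|D\cap H_r|<\tau\}\big]\le\delta\tau.$$
Estimate $f(u)$ by its frequency $\hat f(u)$ in $t$ unused copies. Let $H_{r+1}$ consist of the $\lfloor|H_r|/2\rfloor$ indices with the largest estimates.

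By Bernstein's inequality [16], $|\hat f(u)-f(u)|\le f(u)/2+2x/t$ except with probability $2e^{-x}$. Since $\sum_r|H_r|\le2p$, all these inequalities hold together with the stated probability.

For a discarded index $u$, the estimate $\hat f(u)$ is at most twice the average of $\hat f$ over $H_r$. Hence $\hat f(u)\le3\delta\tau/|H_r|+4x/t$. Combining this with $f(u)\le2\hat f(u)+4x/t$ gives (2.2). □

Say that a number $y$ has *level* $0$ if $|y|^q\le1$, and level $j\ge1$ if $2^{j-1}<|y|^q\le2^j$. Let $J=\lceil\log_2N\rceil$ and fix $0\le j\le k\le J$. Define
$$A=\{u:X_u\text{ has level }j\},\qquad B=\{v:X_v\text{ has level }k\},$$
and put $\alpha=2^{1-j}$ and $\beta=2^{1-k}$. The moment condition gives $\mathbb P(u\in A)\le\alpha$ and $\mathbb P(v\in B)\le\beta$. Also, $1/N\le\beta\le\alpha\le2$.

We now define rules for reading one sample. The rule $\Pi_1$ reads every coordinate. For $w\ge2$, the rule $\Pi_w$ tries to observe the pairs in $A\times B$ while reading only about a fraction $1/w$ of the coordinates. It uses chains $(H_r^v)$ and $(G_r^u)$ and the thresholds
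$$\tau(h)=w(1+h\alpha),\qquad\tau'(h)=wh\beta.$$

1. Read a random set $O$ that contains each coordinate independently with probability $\rho=\min\{1,8x/w\}$.
2. Select and read each $v$ such that $|A\cap O\cap H_r^v|\ge\rho\,\tau(|H_r^v|)/2$ for some $r<K$. Let $B'$ be the set of selected coordinates that belong to $B$.
3. Read each $u$ such that $|B'\cap G_r^u|\ge\tau'(|G_r^u|)$ for some $r<K$.

Each decision uses only entries that have already been read.

The chains are trained on $2Kt$ complete samples. Using the first half, obtain $(H_r^v)$ from Lemma 2.1 with threshold $\tau$, taking $D=A$ if $v\in B$ and $D=\emptyset$ otherwise. On the second half, simulate steps 1 and 2. Then obtain $(G_r^u)$ with threshold $\tau'$, taking $D=B'$ if $u\in A$ and $D=\emptyset$ otherwise.

Conditionally on the training, define for a new sample
$$\mu^w_{uv}=\mathbb P\{u\in A,\ v\in B,\ \Pi_w\text{ does not read both }u\text{ and }v\}.$$

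**Lemma 2.2.** *Suppose $\max_u\mathbb E|X_u|^q\le1$. For every outcome of the training, $\Pi_w$ reads each coordinate with probability $O(\ell/w)$. Outside a training event of probability at most $8p^2e^{-x}$, for all $v$ and all $T\subset[p]$ with $|T|\le8s$,*
$$\frac1w\sum_{u\in T}\mu^w_{uv}\lesssim\ell\beta+s\alpha\beta+\min\left\{\frac{s\ell}t,\ p\alpha\beta\right\}.\tag{2.3}$$

*Proof.* For any fixed set $H$, we have $\mathbb E|A\cap O\cap H|\le\rho\alpha|H|$ and $\mathbb E|B'\cap H|\le\beta|H|$. By Markov's inequality, a given coordinate is read with probability at most $(8x+2K+K)/w$.

Now suppose that (2.2) holds for all $2p$ chains. Given $u$ and $v$, choose $r$ with $u\in H_r^v\setminus H_{r+1}^v$, and put $a_{uv}=1/|H_r^v|$. Then $a_{uv}\ge1/p\ge e^{-x}$ and $\sum_ua_{uv}\le K$.

Condition on a sample for which $|A\cap H_r^v|\ge\tau(|H_r^v|)$. Since $\tau\ge w$, Chernoff's inequality shows that the test in step 2 fails with probability at most $e^{-x}$. It cannot fail if $\rho=1$. Thus (2.2) with $\delta=\beta$ gives
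$$\mathbb P\{u\in A,\ v\in B\setminus B'\}\le6w\beta(a_{uv}+\alpha)+12x/t+\beta e^{-x}.$$
Applying (2.2) to the chain $(G_r^u)$ with $\delta=\alpha$ gives
$$\mathbb P\{u\in A,\ v\in B',\ u\text{ is not read}\}\le6w\alpha\beta+12x/t.$$
Adding these bounds and summing over $u\in T$, we obtain
$$\sum_{u\in T}\mu^w_{uv}\lesssim w(\ell\beta+s\alpha\beta)+s\ell/t.\tag{2.4}$$

For a second bound, note that $H_0^v=[p]$ for every $v$. The test with $r=0$ in step 2 is therefore the same for all coordinates. If $|A|\ge w(1+p\alpha)$, the whole sample is read except with conditional probability $e^{-x}$. Hence
$$\sum_{u=1}^p\mu^w_{uv}\le\beta\{w(1+p\alpha)+pe^{-x}\}\lesssim w(\beta+p\alpha\beta).\tag{2.5}$$
The better of (2.4) and (2.5) gives (2.3). □

**Theorem 2.1.** *There are absolute constants $C_0,C$ with the following property. If $m\ge C_0\ell^5$ and $p\le ms$, there exist a MAR mechanism and an estimator $\tilde{\mathbf\Sigma}$ such that, whenever $\max_u\mathbb E|X_u|^q\le1$,*
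$$\mathbb E\sum_un_u^*\le mp,\qquad\mathbb P\left\{\|\tilde{\mathbf\Sigma}-\mathbf\Sigma\|_{(s)}>Cs\psi\ell^8\right\}\le C/m.$$

*Proof.* Let $X_u^{(j)}$ equal $X_u$ if it has level $j$, and zero otherwise. Put $\mathbf C^{jk}=(\mathbb EX_u^{(j)}X_v^{(k)})_{u,v}$. With $Z=\max\{|X_u|,|X_v|\}$,
$$\Big|\mathbb EX_uX_v-\sum_{j,k\le J}C^{jk}_{uv}\Big|\le\mathbb E\big[Z^2\mathbf 1\{Z^q>N\}\big]\le2N^{-\kappa}.\tag{2.6}$$
Since $\mathbf C^{kj}=(\mathbf C^{jk})^T$, it suffices to estimate $\mathbf C^{jk}$ for $j\le k$.

*An unbiased estimator.* Let $W$ be the largest power of two not exceeding $N/m$. Then $W\le s$ and $N/2\le mW\le n$. Let $w$ range over $1,2,4,\dots,W$. Train all the rules, for all $j,k,w$, on the same $2Kt$ complete samples, and condition on the training.

Fix $j\le k$ and take $tW$ new samples, indexed by $i$. Draw independent sets $O$ for every $i$ and $w$ as part of the seed. Apply $\Pi_w$ to sample $i$ if and only if $i\le tw$. Let $w_{iuv}$ be the largest $w$ for which $\Pi_w$, if applied, would read both $u$ and $v$ in sample $i$. It exists because $\Pi_1$ reads everything. Define
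$$\hat C_{uv}=\sum_{i=1}^{tW}\frac{\mathbf 1\{i\le tw_{iuv}\}}{tw_{iuv}}X_{iu}^{(j)}X_{iv}^{(k)}.$$
This can be computed from the observations. Indeed, $i\le tw_{iuv}$ holds exactly when one of the rules actually applied to sample $i$ reads both entries. In that case, $w_{iuv}$ is the largest index of such a rule.

The pairs $(\mathbf X_i,w_{iuv})$ are i.i.d., and $\sum_i\mathbf 1\{i\le tw\}=tw$ for each $w$. Therefore $\mathbb E\hat C_{uv}=C^{jk}_{uv}$, and the variance $V_{uv}$ of $\hat C_{uv}$ satisfies
$$V_{uv}\le\mathbb E\frac{(X_{1u}^{(j)}X_{1v}^{(k)})^2}{tw_{1uv}}\le\frac{4(\alpha\beta)^{-2/q}}t\left(\frac\beta W+\sum_{w\ge2}\frac{2\mu^w_{uv}}w\right).\tag{2.7}$$
The last inequality holds because, if $w_{1uv}<W$, the rule with index $2w_{1uv}$ misses the pair.

Repeat this construction $8x+1$ times on new samples, and let $\tilde{\mathbf C}^{jk}$ be the entrywise median. By the inequalities of Chebyshev and Hoeffding, $|\tilde C^{jk}_{uv}-C^{jk}_{uv}|\le2\sqrt{V_{uv}}$ except with probability $e^{-x}$.

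Similarly, estimate $\mathbb EX_u$ by the median of $8x+1$ averages, each over $t$ complete samples, and clip the result to $[-1,1]$. This estimate $\tilde\nu_u$ has error at most $2/\sqrt t$ except with probability $e^{-x}$. Put $\tilde{\mathbf C}^{kj}=(\tilde{\mathbf C}^{jk})^T$ for $j<k$, and set
$$\tilde{\mathbf\Sigma}=\sum_{j,k\le J}\tilde{\mathbf C}^{jk}-\tilde{\boldsymbol\nu}\tilde{\boldsymbol\nu}^T.$$

*The budget.* By Lemma 2.2, one repetition reads $O(tp\ell^2)$ entries in expectation. There are $O(\ell^3)$ repetitions over all pairs of levels. Including the complete samples, we therefore read at most $C_0tp\ell^5$ entries in expectation and use at most $C_0tW\ell^5$ samples. Take $t=\lfloor m/(C_0\ell^5)\rfloor$, so that these numbers are at most $mp$ and $n$. Unused samples are left unobserved. The procedure reads entries sequentially, so it is MAR.

*The error.* All the exceptional events together have probability $O(\ell^3p^2e^{-x})=O(1/m)$. Outside them, (2.3) and (2.7) give, for $|T|\le8s$,
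$$\sum_{u\in T}V_{uv}\lesssim s\ell^{12}(\alpha\beta)^{-2/q}\left[\frac\beta N+\frac{\alpha\beta}m+\min\left\{\frac1{m^2},\frac{p\alpha\beta}{ms}\right\}\right].$$
Here we used $1/t\lesssim\ell^5/m$, $W\le s$ and $mW\ge N/2$. The first two terms satisfy
$$(\alpha\beta)^{-2/q}\frac\beta N\le\frac{\beta^{1-4/q}}N\le N^{-2\kappa},\qquad\frac{(\alpha\beta)^{1-2/q}}m\le\frac2m.$$
For the third, the inequality $\min\{a,b\}\le a^\kappa b^{2/q}$ gives
$$(\alpha\beta)^{-2/q}\min\left\{\frac1{m^2},\frac{p\alpha\beta}{ms}\right\}\le m^{-2\kappa}\left(\frac p{ms}\right)^{2/q}.$$
Hence $\sum_{u\in T}V_{uv}\lesssim s\ell^{12}\psi^2$, and (2.1) yields $\|\tilde{\mathbf C}^{jk}-\mathbf C^{jk}\|_{(s)}\lesssim s\psi\ell^6$. Summing over the $O(\ell^2)$ pairs of levels gives $O(s\psi\ell^8)$. By (2.1) again, the truncation (2.6) and the estimated means add $O(sN^{-\kappa}+s/\sqrt t)$, which is within this bound. □

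## 3. Upper bounds in terms of expectation

Given a pilot $\tilde{\mathbf\Sigma}$, let $\hat{\mathbf\Sigma}$ be a measurable minimizer of $\|\tilde{\mathbf\Sigma}-\mathbf\Gamma\|_{(s)}$. The minimum is over the compact set of symmetric matrices $\mathbf\Gamma$ with entries in $[-1,1]$ and at most $4s$ nonzero entries per row.

**Lemma 3.1.** *For every law in $\mathcal P$,*
$$\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_2\le\min\left\{2\|\tilde{\mathbf\Sigma}-\mathbf\Sigma\|_{(s)},\ 8s\right\}+3s\sqrt{(\log p)/n}.$$

*Proof.* Put $\lambda=\sqrt{(\log p)/n}$. Let $\mathbf\Sigma'$ retain the entries with $|\sigma_{uv}|\ge\lambda\sqrt{\sigma_{uu}\sigma_{vv}}$ and set the others to zero. Each retained entry contributes at least $1/4$ to the sum defining $\mathcal H(s)$. Thus $\mathbf\Sigma'$ is feasible in the minimization. The absolute row and column sums of $\mathbf\Sigma-\mathbf\Sigma'$ are at most $s\lambda$, so both its spectral norm and its $(s)$-norm are at most $s\lambda$.

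The matrix $\hat{\mathbf\Sigma}-\mathbf\Sigma'$ has at most $8s$ nonzero entries in each row and column. Hence
$$\|\hat{\mathbf\Sigma}-\mathbf\Sigma'\|_2\le\|\hat{\mathbf\Sigma}-\mathbf\Sigma'\|_{(s)}\le2\|\tilde{\mathbf\Sigma}-\mathbf\Sigma'\|_{(s)}\le2\|\tilde{\mathbf\Sigma}-\mathbf\Sigma\|_{(s)}+2s\lambda.$$
The row sums also give $\|\hat{\mathbf\Sigma}-\mathbf\Sigma'\|_2\le8s$. The triangle inequality completes the proof. □

**Theorem 3.1.** *Let $2<q\le4$, $3\le s\le p$ and $\log p\le m\le n$. Then*
$$\text{(i)}\ \ R_{\rm MCAR}\lesssim s\left(\frac{\log p}m\right)^\kappa;\qquad\text{(ii)}\ \ R_{\rm MAR}\lesssim s\psi\ell^8.$$

*Proof.* (i) Observe $m$ complete samples, and average the products $X_{iu}X_{iv}$ clipped at $\pm M$, where $M=(m/\log p)^{2/q}$. Since $\mathbb E|X_uX_v|^{q/2}\le1$, a clipped product has bias at most $M^{1-q/2}$ and variance at most $M^{2-q/2}$. By Bernstein's inequality and a union bound, the expected maximum error is at most a constant times
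$$M^{1-q/2}+\sqrt{\frac{M^{2-q/2}\log p}m}+\frac{M\log p}m=3\left(\frac{\log p}m\right)^\kappa.$$
For the means, average the $X_{iu}$ clipped at $\pm\sqrt{m/\log p}$, and then clip the average to $[-1,1]$. The same argument bounds the expected maximum error by $O(\sqrt{(\log p)/m})$. Subtract the products of these means to obtain a pilot, and apply (2.1) and Lemma 3.1.

(ii) If $p>ms$, then $\psi\ge m^{-\kappa}$. If $m<C_0\ell^5$, then $\psi\gtrsim\ell^{-5/2}$. In either case (i) suffices, since $R_{\rm MAR}\le R_{\rm MCAR}$. Otherwise, combine Theorem 2.1 with Lemma 3.1. The exceptional event contributes $O(s/m)$ to the risk. □

## 4. Lower bounds in terms of expectation

For sequential sampling, the following lemma is the usual divergence decomposition [15, Chapter 15]. We prove it under MAR alone, so the lower bounds also cover mechanisms that are not sequential.

**Lemma 4.1.** *Fix a MAR mechanism and a set $D\subset[p]$. Suppose the data are a function of $(\Xi,U_1,\dots,U_n)$, where $\Xi$ includes the seed and $U_i$ affects only the entries $X_{iu}$ with $u\in D$. Consider two models in which $\Xi$ has the same law. Given $\Xi$, let the $U_i$ be independent and finitely valued, with laws $Q_i$ in the first model and $Q_i'\gg Q_i$ in the second. Put $I_i=\max_{u\in D}S_{iu}$. Then the laws $\mathbb P,\mathbb P'$ of the observations satisfy*
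$${\rm KL}(\mathbb P\|\mathbb P')\le\mathbb E\sum_{i=1}^nI_i\,{\rm KL}(Q_i\|Q_i'),$$
*where the expectation is under the first model.*

*Proof.* Reveal $\Xi$, $\mathbf S$ and all $U_i$ with $I_i=1$. This cannot decrease the divergence. By MAR, the probability of each mask depends only on the variables revealed with it. It therefore cancels from the likelihood ratio, which equals $\prod_{i:I_i=1}Q_i(U_i)/Q_i'(U_i)$.

Moreover, $\mathbb P(I_i=0\mid\Xi,U_1,\dots,U_n)$ is a sum of mask probabilities, none of which depends on $U_i$. Thus $I_i$ and $U_i$ are independent given $\Xi$. Taking the expected logarithm of the likelihood ratio proves the claim. □

All our examples have the form
$$\mathbf X=(\mathbf Y+\boldsymbol\varepsilon)/2,\tag{4.1}$$
where $\boldsymbol\varepsilon$ is a vector of independent uniform signs, independent of $\mathbf Y$. Such a law belongs to $\mathcal P$ if $\max_u\mathbb E|Y_u|^q\le1$ and ${\rm Cov}(\mathbf Y)$ is block diagonal, after a permutation, with blocks of size at most $s$.

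Most of the examples share the following structure. Let $h=\lfloor s/3\rfloor$, and let $d$ be an integer with $1\le d\le p/s$. Form $\lfloor p/(2dh)\rfloor$ disjoint groups of coordinates. Each group contains $d$ *cores* of size $h$ and $dh$ further coordinates, called *satellites*. There are at least $p/4$ satellites in total. Different groups are independent, and $Y_u=0$ outside the groups.

Each group has a vector $\mathbf F=(F_1,\dots,F_d)$ of centred, uncorrelated, identically distributed factors. Put $F_0=0$. On core $b$, set $Y_u=F_b$. Each satellite $v$ has a label $z_v\in\{0,\dots,d\}$. Given $\mathbf F$, the satellites are independent with laws $Q_{z_v}(\cdot\mid\mathbf F)$, and
$$\mathbb E(Y_v\mid\mathbf F)=\theta F_{z_v}$$
for some $\theta>0$. All these variables take finitely many values and have $q$-th absolute moments at most one.

Call a labelling *admissible* if at most $2h$ satellites are assigned to each core. The covariance blocks then have size at most $3h\le s$, so the law belongs to $\mathcal P$.

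Fix a satellite $v$ and admissible labels $z_{-v}$ for the others. Let $\mathcal A$ be the set of nonzero labels still available to $v$. The other satellites of its group fill fewer than $d/2$ cores, so $|\mathcal A|>d/2$. Write $\mathbb P_b$ and $\mathbb E_b$ for the law of the observations and its expectation when $z_v=b$.

**Lemma 4.2.** *Fix a mechanism with budget $m$, and let $c_0=1/120$. Suppose that one of the following conditions holds for all $v$ and $z_{-v}$:*

*(a) $\sum_{b\in\mathcal A}{\rm KL}(\mathbb P_0\|\mathbb P_b)\le c_0d\,\mathbb E_0n_v^*/m$;*

*(b) $d\ge32$, and ${\rm KL}(\mathbb P_b\|\mathbb P_0)\le c_0(\log d)\,\mathbb E_bn_v^*/m$ for all $b\in\mathcal A$.*

*Then every estimator satisfies $\sup_{\mathcal P}\mathbb E\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_2\gtrsim s\theta\,\mathbb EF_1^2$.*

*Proof.* Draw the labels independently, with probability $1/2$ for $0$ and $1/(2d)$ for each other label, and condition on admissibility. Given $z_{-v}$, the label $z_v$ is zero with probability $d/(d+|\mathcal A|)\in[1/2,2/3]$. Otherwise it is uniform on $\mathcal A$.

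Choose $v$ uniformly among the satellites. The budget gives $\mathbb En_v^*\le4m$. With probability at least $1/2$, we therefore have $\mathbb E(n_v^*\mid v,z_{-v})\le8m$. For such $(v,z_{-v})$,
$$\mathbb E_0n_v^*\le16m,\qquad\frac1{|\mathcal A|}\sum_{b\in\mathcal A}\mathbb E_bn_v^*\le24m.$$

Under (a), convexity bounds the divergence from $\mathbb P_0$ to the uniform mixture of the $\mathbb P_b$, $b\in\mathcal A$, by $32c_0<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Any estimator of $z_v$ then errs with conditional probability at least $1/6$.

Under (b), we have $|\mathcal A|\ge16$ and $\log d\le\frac54\log|\mathcal A|$. Given $z_v\ne0$, the mutual information between $z_v$ and the observations is at most $24c_0\log d\le\frac14\log|\mathcal A|$. Fano's inequality gives error probability at least $1/2$ in that case, and hence again at least $1/6$ given $(v,z_{-v})$.

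Consequently, the fraction $\varphi$ of wrongly estimated labels always satisfies $\mathbb E\varphi\ge1/12$.

Put $\vartheta=\theta\,\mathbb EF_1^2/4$. Averaging row $v$ of $\mathbf\Sigma$ over each of the $d$ cores of its group gives the vector $\vartheta\mathbf e_{z_v}$, where $\mathbf e_0=\mathbf 0$. Form the same averages from $\hat{\mathbf\Sigma}$, and estimate $z_v$ by the label of the nearest such vector. A wrong label forces a squared Euclidean error of at least $\vartheta^2/4$.

On the other hand, for each core $I$,
$$\|h^{-1}(\hat{\mathbf\Sigma}-\mathbf\Sigma)\mathbf 1_I\|_2^2\le\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_2^2/h.$$
There are $h$ times as many satellites as cores, so summing over the cores gives $h\varphi\vartheta^2/4\le\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_2^2/h$. Thus $\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_2\ge h\vartheta\varphi/2$, and the Bayes risk is at least $h\vartheta/24$. □

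**Theorem 4.1.** *Let $2<q\le4$, $3\le s\le p$ and $\log p\le m\le n$. Then*
$$\text{(i)}\ \ R_{\rm MCAR}\gtrsim s\left(\frac\Lambda m\right)^\kappa;\qquad\text{(ii)}\ \ R_{\rm MAR}\gtrsim s\psi+s\sqrt{\frac\Lambda m}.$$

*Proof.* We use three constructions.

*Factors that are active together.* Let $d=\lfloor p/s\rfloor$ and $\mathbf F=\delta^{-1/q}\zeta\,(\xi_1,\dots,\xi_d)$. Here $\zeta$ is Bernoulli$(\delta)$, the $\xi_b$ are uniform signs, and all are independent. Put $\xi_0=0$. For a satellite, let $Y_v=\delta^{-1/q}\zeta\eta_v$, where $\eta_v$ is a sign with conditional mean $\theta\xi_{z_v}$ and $\theta\le1/2$. Then $\mathbb EF_1^2=\delta^\kappa$. Both divergences between $Q_0(\cdot\mid\mathbf F)$ and $Q_b(\cdot\mid\mathbf F)$ are at most $\theta^2\zeta$.

Apply Lemma 4.1 with $D=\{v\}$ and $U_i=Y_{iv}$. Let $\Xi$ contain the seed, the factors, the signs in (4.1) and all other coordinates of the $\mathbf Y_i$. Each divergence between $\mathbb P_0$ and $\mathbb P_b$ is at most $\theta^2\,\mathbb E\sum_iS_{iv}\zeta_i$, with the expectation taken under its first argument. This equals $\theta^2\delta\,\mathbb En_v^*$ if the mechanism is MCAR or if $\delta=1$.

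Choose $\theta^2\delta=c_0\Lambda/(5m)$. This is at most $1/600$, because $\Lambda\le\log p\le m$. If $d<32$, then $\Lambda\le5$ and condition (a) holds. Otherwise $\Lambda\le2\log d$ and condition (b) holds. Lemma 4.2 gives a lower bound of order $s\theta\delta^\kappa$. Taking $\theta=1/2$ proves (i). Taking $\delta=1$ proves
$$R_{\rm MAR}\gtrsim s\sqrt{\Lambda/m}.\tag{4.2}$$

*Factors that are active one at a time.* Let $d=\min\{\lfloor p/s\rfloor,m\}$ and $\mathbf F=d^{1/q}\xi\,\mathbf e_Z$, where $Z$ is uniform on $\{1,\dots,d\}$ and $\xi$ is an independent uniform sign. Put $\pi=c_0d/(2m)$ and
$$Y_v=\pi^{-1/q}\eta_vF_{z_v},$$
where the $\eta_v$ are independent Bernoulli$(\pi)$ variables. The moment bounds hold, with $\theta=\pi^{1-1/q}$ and $\mathbb EF_1^2=d^{-\kappa}$. Moreover,
$${\rm KL}\big(Q_0(\cdot\mid\mathbf F)\,\|\,Q_b(\cdot\mid\mathbf F)\big)=-\log(1-\pi)\,\mathbf 1\{Z=b\}\le2\pi\mathbf 1\{Z=b\}.$$
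Each observation of a satellite thus tests only one candidate label. Lemma 4.1 gives $\sum_{b\in\mathcal A}{\rm KL}(\mathbb P_0\|\mathbb P_b)\le2\pi\,\mathbb E_0n_v^*$, which is condition (a). Therefore
$$R_{\rm MAR}\gtrsim s\left(\frac dm\right)^{1-1/q}d^{-\kappa}\asymp sm^{-\kappa}\min\left\{1,\frac p{ms}\right\}^{1/q}.\tag{4.3}$$

*A shock that is too rare to find.* This is a block version of the two-point argument for heavy-tailed means [17]. Start from $\mathbf Y=\mathbf 0$ in (4.1). Among $\lfloor p/s\rfloor\ge p/(2s)$ disjoint sets of $s$ coordinates, some set $D$ receives at most $2ms$ observations in expectation. For this set, $\mathbb E\sum_iI_i\le\min\{n,2ms\}\le2N$.

In the alternative, let $Y_u=U$ for all $u\in D$ and $Y_u=0$ elsewhere. Here $U$ takes the values $\pm\delta^{-1/q}$ with probability $\delta/2$ each and is zero otherwise, with $\delta=1/(8N)$. By Lemma 4.1, the divergence from the null to the alternative is at most $-2N\log(1-\delta)\le1/2$. The two covariance matrices differ by $s\delta^\kappa/4$ in spectral norm. Pinsker's inequality and Le Cam's two-point bound give
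$$R_{\rm MAR}\gtrsim sN^{-\kappa}.\tag{4.4}$$
Together, (4.2)–(4.4) prove (ii). □

**Remark 4.1** (Four moments)**.** Let $q=4$ and $s\le p^{1-\epsilon}$ for a fixed $\epsilon>0$. Theorems 3.1(i) and 4.1(ii) give
$$R_{\rm MAR}\asymp R_{\rm MCAR}\asymp s\sqrt{(\log p)/m},$$
with constants depending on $\epsilon$. This is the rate of [5, Theorem 4.1(i)] for $m$ complete samples, and no MAR mechanism with the same budget improves it. The lower bound cited in [5], namely [4, Proposition 3.1], concerns the worst mask with a given $n^*_{\min}$ and assumes $s\lesssim\sqrt{n^*_{\min}}(\log p)^{-3/2}$. Theorem 4.1 applies to the best mechanism and does not need that restriction.

**Remark 4.2** (Fewer moments)**.** Fix $q<4$. Under MCAR, Theorem 4.1(i) rules out the rate $s/\sqrt m$. Under MAR, this rate is attained up to logarithms whenever
$$\min\{n,ms\}\ge m^{q/(2q-4)}\quad\text{and}\quad p\le sm^{q/2-1}.$$
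In general, up to logarithms, the ratio $R_{\rm MCAR}/R_{\rm MAR}$ is
$$\min\left\{m^{1/2-\kappa},\ s^\kappa,\ (n/m)^\kappa,\ \max\{1,ms/p\}^{1/q}\right\}.$$
Since $ms/p\le m$, this grows as a power of $mp$ exactly when $s$, $n/m$ and $ms/p$ all do.

**Remark 4.3** (Three moments)**.** Let $q=3$, and ignore logarithms. When $n\ge ms$, the budget needed for bounded risk is $s^3$ under MCAR, and
$$s^2+\min\{s\sqrt p,\ s^3\}$$
under MAR. Missing entries can also be free of cost. For $p=n$, $s\asymp n^{1/4}$ and $m\asymp n^{7/8}$, the design of Section 2 reads at most a fraction of order $n^{-1/8}$ of the entries in expectation. It still attains the complete-data rate $n^{-1/12}$, whereas the best MCAR rate with this budget is $n^{-1/24}$.

**Remark 4.4** (Source of the gain)**.** Beyond MAR, the proof of Theorem 4.1(i) uses only the independence of $S_{iv}$ and $\zeta_i$. It therefore also covers masks chosen from the observed parts of earlier samples. A polynomial gain requires selection within a sample.

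Nor can the gain come from a better uniform entrywise bound. Taking $D$ to be a single coordinate and $\delta=1/(8m)$ in the last construction shows that, under any MAR mechanism with budget $m$, some variance has minimax error at least of order $m^{-\kappa}$.

## 5. Conclusions

For $2<q\le4$ and a fixed budget of observed entries, we have determined the minimax spectral norm risk under the best MCAR and MAR designs, up to logarithms. Four moments are necessary for the rate in [5] when the mask is independent of the data. In the range of Remark 4.2, a designed MAR mechanism recovers that rate, up to logarithms, from fewer moments.

The upper bound concerns this designed mechanism, and does not extend to arbitrary MAR data. It uses $q$, $s$ and the moment bound, and we do not claim that the projection in Section 3 can be computed efficiently. The exact logarithmic factors remain open.

## References

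1. P. J. Bickel, E. Levina, Covariance regularization by thresholding, *Ann. Statist.*, **36** (2008), 2577–2604.
2. T. T. Cai, H. H. Zhou, Optimal rates of convergence for sparse covariance matrix estimation, *Ann. Statist.*, **40** (2012), 2389–2420.
3. M. Avella-Medina, H. Battey, J. Fan, Q. Li, Robust estimation of high-dimensional covariance and precision matrices, *Biometrika*, **105** (2018), 271–284.
4. T. T. Cai, A. Zhang, Minimax rate-optimal estimation of high-dimensional covariance matrices with incomplete data, *J. Multivariate Anal.*, **150** (2016), 55–74.
5. H. Li, J. Wang, Pilot estimators for a kind of sparse covariance matrices with incomplete heavy-tailed data, *AIMS Mathematics*, **8** (2023), 21439–21462.
6. P. Abdalla, Covariance estimation under missing observations and $L_4-L_2$ moment equivalence, arXiv:2305.12981.
7. D. B. Rubin, Inference and missing data, *Biometrika*, **63** (1976), 581–592.
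8. E. Pavez, A. Ortega, Active covariance estimation by random sub-sampling of variables, arXiv:1804.01620.
9. E. Pavez, A. Ortega, Covariance matrix estimation with non uniform and data dependent missing observations, arXiv:1910.00667.
10. G. Dasarathy, A. Singh, M.-F. Balcan, J. H. Park, Active learning algorithms for graphical model selection, arXiv:1602.00354.
11. K. A. Verchand, A. Pensia, S. Haque, R. Kuditipudi, High-dimensional estimation with missing data: Statistical and computational limits, arXiv:2603.16712.
12. J. Neyman, Contribution to the theory of sampling human populations, *J. Amer. Statist. Assoc.*, **33** (1938), 101–116.
13. D. G. Horvitz, D. J. Thompson, A generalization of sampling without replacement from a finite universe, *J. Amer. Statist. Assoc.*, **47** (1952), 663–685.
14. S. K. Thompson, Adaptive cluster sampling, *J. Amer. Statist. Assoc.*, **85** (1990), 1050–1059.
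15. T. Lattimore, C. Szepesvári, *Bandit algorithms*, Cambridge University Press, 2020.
16. S. Boucheron, G. Lugosi, P. Massart, *Concentration inequalities*, Oxford University Press, 2013.
17. L. Devroye, M. Lerasle, G. Lugosi, R. I. Oliveira, Sub-Gaussian mean estimators, *Ann. Statist.*, **44** (2016), 2695–2725.
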